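\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, citecolor=red, linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\cost}{cost}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\allowdisplaybreaks

\title{The optimal self-concordance parameter is not local}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every convex body in $\R^n$ has an $n$-self-concordant barrier, and a corner at which $n$ facets meet prevents any improvement.
For every $n\ge 3$ and $R>0$, we construct a convex body which still requires the parameter $n$, although each of its Hilbert balls of radius $R$ lies in a convex subset with a $34$-self-concordant barrier.
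Moreover, these balls can be matched, by projective maps, with those of a second body whose optimal parameter is bounded by an absolute constant.
\end{abstract}

\section{Introduction}

Consider a convex body $K\subseteq\R^n$.
A \emph{$\nu$-self-concordant barrier} for $K$ is a convex function $F:\interior K\to\R$ of class $\mathcal C^3$ which tends to infinity at the boundary and satisfies
\begin{align*}
|\nabla^3F(x)[v,v,v]|\le 2\,\|v\|_x^3\,,\qquad \langle\nabla F(x),v\rangle^2\le\nu\,\|v\|_x^2\,,
\end{align*}
where $\|v\|_x^2:=\langle v,\nabla^2F(x)\,v\rangle$.
We write $\nu(K)$ for the infimum of the parameters $\nu$ of such barriers.
Its square root governs the standard iteration bound for interior-point methods over $K$~\cite{NN94}, and its largest possible value is known.

\begin{thm}[\cite{LY21,Che21}]\label{thm:known}
Every convex body $K\subseteq\R^n$ satisfies $\nu(K)\le n$.
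\end{thm}

Y.\ Lee and M.\ Yue proved this with the universal barrier of Y.\ Nesterov and A.\ Nemirovskii, and S.\ Chewi proved it with the entropic barrier of S.\ Bubeck and R.\ Eldan~\cite{BE19}.
The analogous result for cones is due to R.\ Hildebrand and D.\ Fox~\cite{Hil14,Fox15}.

Much less is known about what makes $\nu(K)$ large for a given $K$.
The classical obstruction is a \emph{corner of dimension $p$}, that is, a boundary point near which $K$ is cut out by $p$ active affine inequalities with linearly independent normals.
It forces $\nu(K)\ge p$~\cite[Proposition 2.3.6]{NN94}.
This bound was extended by Y.\ Nesterov using recession directions~\cite[Theorem 5.4.1]{Nes18} and by R.\ Hildebrand using cross-ratios~\cite{Hil13}; both extensions examine the domain as it is seen from one interior point.
For homogeneous cones, O.\ G\"uler and L.\ Tun\c cel identified the optimal parameter as the rank~\cite{GT98}.
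The $\ell_q$ balls with fixed $q\ne2$ need a polynomially large parameter~\cite{BCLL18}, and here too an obstruction is visible from one point, because these balls are far from ellipsoids~\cite[Proposition 5]{PH26}.
Recently, R.-J.\ Zhang, W.\ Fu, and Y.-H.\ Dai~\cite{ZFD26}, and then V.\ Pirau and R.\ Hildebrand~\cite{PH26}, improved on the cross-ratio bound by integrating a differential inequality along a curve.
Their argument takes place in three-dimensional cones, and gives bounds between $2$ and $3$.

These results suggest asking whether a large value of $\nu(K)$ must have a local cause.
For instance, if the entropic barrier is optimal for $K$, does $K$ have a high-dimensional corner at some location and scale?

The appropriate meaning of ``local'' is supplied by the \emph{Hilbert metric}.
If a chord of $K$ with endpoints $p,q$ passes through $p,x,y,q$ in this order, put
\begin{align*}
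d_K(x,y):=\ln\frac{|p-y|\,|q-x|}{|p-x|\,|q-y|}\,,\qquad B_K(x,R):=\{y\in\interior K: d_K(x,y)\le R\}\,.
\end{align*}
A step $v$ with $\|v\|_x\le1/2$, for any self-concordant barrier, has Hilbert length at most $\ln3$.
Thus $B_K(x,R)$ contains every point which can be reached from $x$ in at most $R/\ln 3$ such steps.
Recall also that a \emph{second-order cone constraint} is an inequality $|A(x)|\le\ell(x)$, where $A$ and $\ell$ are affine and $|\cdot|$ is the Euclidean norm.

Our main result is that the parameter can be maximal in the absence of any local cause.

\begin{thm}\label{thm:main}
For every $n\ge3$ and $R>0$, there is a convex body $K\subseteq\R^n$ with the following properties.
\begin{enumerate}
\item $\nu(K)=n$.
\item For every $x\in\interior K$ there is a convex body $K_x$, defined by at most $17$ second-order cone constraints, such that $B_K(x,R)\subseteq K_x\subseteq K$. In particular, $\nu(K_x)\le34$.
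\end{enumerate}
\end{thm}

The radius $R$ may be arbitrarily large in terms of $n$.
One could still hope to estimate $\nu(K)$ from the collection of all the balls of $K$, but this fails as well.
Say that $(K,x)$ and $(K',x')$ \emph{match up to radius $R$} if there is a projective transformation $\phi$ such that
\begin{align*}
\phi(x)=x'\,,\qquad \phi\bigl(B_K(x,R)\bigr)\subseteq K'\,,\qquad \phi^{-1}\bigl(B_{K'}(x',R)\bigr)\subseteq K\,.
\end{align*}

\begin{thm}\label{thm:twin}
There is an absolute constant $\nu_0$ such that, for all $n\ge 3$ and $R>0$, the body $K$ of Theorem~\ref{thm:main} can be chosen together with a convex body $K'\subseteq\R^n$ for which the following statements hold.
\begin{enumerate}
\item $\nu(K')\le\nu_0$.
\item For every $x\in\interior K$ there is $x'\in\interior K'$, and for every $x'\in\interior K'$ there is $x\in\interior K$, such that $(K,x)$ and $(K',x')$ match up to radius $R$.
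\end{enumerate}
\end{thm}

In this respect $\nu(K)$ resembles the chromatic number, which by a theorem of P.\ Erd\H os~\cite{Erd59} can be large for graphs that are locally trees.
The construction also answers the question about corners.

\begin{cor}\label{cor:corners}
For every $n\ge3$ there is a convex body $K\subseteq\R^n$ with $\nu(K)=n$ such that:
\begin{enumerate}
\item no full-dimensional local Hausdorff limit of affine images of $K$ has a corner of dimension greater than $33$;
\item for each $x\in\interior K$, there is an ellipsoid $E$ with $E\subseteq(K-x)\cap(x-K)\subseteq40E$.
\end{enumerate}
\end{cor}

The bodies depend on $R$, and they are defined by countably many second-order cone constraints.
We have not optimized the constants, and we make no claim about the number of iterations of any particular algorithm.

The lower bound $\nu(K)\ge n$ comes from the fact that the increments of a barrier around a closed path sum to zero.
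A barrier must decrease when we leave a facet, and the parameter limits how quickly it can increase on the way back.
We build long paths which leave facets in $n$ independent directions, while only a bounded number of constraints are visible from any one point of the body.

We proceed in three steps.
Section~\ref{scn:chains} proves the lower bound associated with a path and sets up our notion of local approximation.
Section~\ref{scn:construction} contains the main construction, a recursion which produces locally simple cones with parameter arbitrarily close to $n$.
In Section~\ref{scn:gluing}, we glue these cones together and deduce the three results above.

\section{From self-concordant barriers to chains}\label{scn:chains}

We use the following standard facts; see~\cite[Chapter 2]{NN94} or~\cite[Chapter 5]{Nes18}.
Parameters add under sums of barriers and do not increase under affine restriction.
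If $F$ is a $\nu$-self-concordant barrier for $K$ and $x\in\interior K$, then
\begin{align}\label{eq:standard}
\|v\|_x<1\implies x+v\in\interior K\,,\qquad \langle\nabla F(x),y-x\rangle\le\nu\quad\text{for all}~y\in K\,.
\end{align}

A cone is \emph{proper} if it is closed, convex, pointed, and has non-empty interior.
For a closed convex cone $Q$, we write $X\le_QY$ if $Y-X\in Q$, and we let $[X,Y]_Q:=\{Z:X\le_QZ\le_QY\}$.
Suppose that $F$ is self-concordant on the interior of a proper cone $Q$, tends to infinity at the boundary, and is \emph{$\nu$-homogeneous}, meaning that $F(\mu X)=F(X)-\nu\ln\mu$ for $\mu>0$.
Then $F$ is a $\nu$-self-concordant barrier.
Also, the linear form $\ell_X:=-\nabla F(X)$ satisfies $\ell_X(X)=\nu$ and $\|H\|_X\le\ell_X(H)$ for $H\in Q$.
It follows that
\begin{align}\label{eq:conic}
H\in Q\implies H\le_Q\ell_X(H)\,X\,,\qquad X\pm H\in Q\implies\|H\|_X\le\nu\,.
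\end{align}

\subsection{The lower bound}

For a proper cone $C$, a point $Y\in\interior C$, and any vector $X$, let
\begin{align*}
M_C(X/Y):=\inf\{\mu:X\le_C\mu Y\}=\max_\ell\frac{\ell(X)}{\ell(Y)}\,,
\end{align*}
where $\ell$ ranges over the non-zero linear forms which are non-negative on $C$.
A \emph{chain} with $J$ steps is a sequence $X_0,\dotsc,X_J\in\interior C$.
We define
\begin{align*}
\gain:=\sum_{j<J}\ln M_C(X_{j+1}/X_j)\,,\qquad \cost:=\sum_{j<J}\max\{0,\ln M_C(X_j/X_{j+1})\}\,.
\end{align*}
A step with $X_j\le_CX_{j+1}$ costs nothing.
The next lemma integrates along a chain the estimate which underlies~\cite[Theorem 5.4.1]{Nes18}.

\begin{lem}\label{lem:chain}
Let $C$ be a proper cone, let $h$ be a linear form which is positive on $C\setminus\{0\}$, and let $K:=C\cap\{h\le1\}$.
If $C$ contains a chain with $X_J=e^\Lambda X_0$ and $\Lambda>0$, then
\begin{align*}
\nu(K)\ge\frac{\gain}{\Lambda+\cost}\,.
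\end{align*}
\end{lem}

\begin{proof}
Let $F$ be a $\nu$-self-concordant barrier for $K$, and put $F_\eta(X):=F(\eta X)$, where $\eta\searrow0$.
Taking $y=0$ in~\eqref{eq:standard} and integrating along a ray gives
\begin{align}\label{eq:scaling}
F_\eta(X)\le F_\eta(\mu X)+\nu\ln\mu\,,\qquad\mu\ge1\,.
\end{align}
Next, fix $X\in\interior C$ and $H\in C\setminus\{0\}$.
The function $\psi(t):=F_\eta(X+tH)$ has domain $(-\alpha,\tau)$, where $\alpha=1/M_C(H/X)$ and $\tau\to\infty$ as $\eta\searrow0$.
By~\eqref{eq:standard}, $\psi''(t)\ge(t+\alpha)^{-2}$ and $\psi'(\tau/2)\le2\nu/\tau$.
Hence $\psi'(t)\le-(t+\alpha)^{-1}+o(1)$, uniformly on $[0,1]$.
Integration yields
\begin{align*}
F_\eta(X+H)\le F_\eta(X)-\ln M_C\bigl((X+H)/X\bigr)+o(1)\,,
\end{align*}
which is trivially true for $H=0$ also.
Let $\mu_j:=\max\{1,M_C(X_j/X_{j+1})\}$.
We apply the last inequality to $X_j\le_C\mu_jX_{j+1}$, and then use~\eqref{eq:scaling}, to obtain
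\begin{align*}
F_\eta(X_{j+1})\le F_\eta(X_j)-\ln M_C(X_{j+1}/X_j)+\nu\ln\mu_j+o(1)\,.
\end{align*}
Summing over $j$ and using~\eqref{eq:scaling} once more, we get $-\nu\Lambda\le-\gain+\nu\cost$.
\end{proof}

For example, in the orthant we can multiply the $n$ coordinates by $e^\Lambda$ one at a time.
The gain is $n\Lambda$ and the cost is zero.

\subsection{Local approximation}

An \emph{$m$-cone} is a set defined by at most $m$ constraints $|AX|\le\ell(X)$ with $A$ and $\ell$ linear; we allow $A=0$.
A proper $m$-cone has a $\nu$-homogeneous self-concordant barrier with $\nu\le2m$, obtained by summing the functions $-\ln(\ell(X)^2-|AX|^2)$.
(A constraint with no strictly feasible point defines a half-space or the whole space, and is first rewritten as $0\le\ell$ or discarded.)

Let $0<\eps<1/2$, let $C$ be a proper cone, let $Q$ be a closed convex cone, and let $X\in\interior Q$.
We say that $C$ \emph{$\eps$-imitates $Q$ at $X$} if
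\begin{align*}
[\eps X,X]_Q\subseteq C\subseteq Q\,.
\end{align*}
This implies that $Q$ is proper and that $X\in\interior C$, and it remains true when $\eps$ is increased.
It also implies that $C\cap P$ $\eps$-imitates $Q\cap P$ at $X$ for every closed convex cone $P$ with $X\in\interior P$, and that $C\times\R_+$ $\eps$-imitates $Q\times\R_+$ at $(X,t)$ for every $t>0$.

\begin{lem}\label{lem:calculus}
The following statements hold.
\begin{enumerate}
\item If $C$ $\eps$-imitates $Q$ at $X$, then for every $H\in Q$,
\begin{align*}
M_Q(H/X)\le M_C(H/X)\le(1-\eps)^{-1}M_Q(H/X)\,.
\end{align*}
Consequently, if $C$ $\eps$-imitates $Q$ at every point of a chain in $Q$, then passing from $Q$ to $C$ does not decrease the gain, and it increases the cost by at most $\ln2$ per step.
\item If $C$ $\frac\eps4$-imitates $Q_1$ at $X$ and $Q_1$ $\frac\eps4$-imitates $Q_2$ at $X$, then $C$ $\eps$-imitates $Q_2$ at $X$.
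\end{enumerate}
\end{lem}

\begin{proof}
The first inequality holds because $C\subseteq Q$.
If $0\le_QH\le_Q\mu X$ with $\mu>0$, then $X-(1-\eps)H/\mu\in[\eps X,X]_Q\subseteq C$, which gives the second.

For the last statement, let $Y\in[\eps X,X]_{Q_2}$.
Both $Y-\eps X/2$ and $X-Y/2$ belong to $[\eps X/4,X]_{Q_2}\subseteq Q_1$.
Therefore $Y/2\in[\eps X/4,X]_{Q_1}\subseteq C$.
\end{proof}

For a convex body $K\subseteq\R^n$, let $\widehat K\subseteq\R^{n+1}$ be the cone generated by $K\times\{1\}$.
With $X=(x,1)$ and $Y=(y,1)$, Birkhoff's formula reads $d_K(x,y)=\ln M_{\widehat K}(X/Y)+\ln M_{\widehat K}(Y/X)$; see~\cite{LN13}.
Thus $y\in B_K(x,R)$ exactly when a positive multiple of $Y$ lies in $[e^{-R}X,X]_{\widehat K}$.

\begin{lem}\label{lem:inner}
Suppose that $\widehat K$ $\eps$-imitates an $m$-cone $Q$ at $X=(x,1)$, where $\eps\le e^{-R}/(2m)$.
Then there is a convex body $K_x$, defined by at most $m$ second-order cone constraints, with $B_K(x,R)\subseteq K_x\subseteq K$ and $\nu(K_x)\le2m$.
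\end{lem}

\begin{proof}
Let $\ell:=\ell_X$ be the form associated with the barrier of $Q$, so that $\ell(X)\le2m$.
The set $Q^-:=\{Y:Y-\eps\,\ell(Y)X\in Q\}$ is an $m$-cone.
If $Y\in Q^-$, then $(1-\eps\ell(X))\,\ell(Y)\ge0$, so $\ell(Y)\ge0$ and $Y\in Q$.
By~\eqref{eq:conic}, $\eps\ell(Y)X\le_QY\le_Q\ell(Y)X$, whence $Y\in\widehat K$.
On the other hand, if $Y\in[e^{-R}X,X]_{\widehat K}$, then $\eps\ell(Y)\le e^{-R}$, whence $Y\in Q^-$.
We take $K_x:=\{y:(y,1)\in Q^-\}$.
\end{proof}

\section{Construction of the chains}\label{scn:construction}

The goal of this section is the following result.

\begin{prop}\label{prop:cone}
Let $n\ge3$, $\delta\in(0,1)$, and $\eps\in(0,1/2)$.
There is a proper cone in $\R^n$ which $\eps$-imitates a $14$-cone at each of its interior points, and which contains a chain satisfying, for some $\Lambda>0$,
\begin{align*}
X_J=e^\Lambda X_0\,,\qquad\gain\ge(n-\delta)\,\Lambda\,,\qquad\cost+J\le\delta\Lambda\,.
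\end{align*}
\end{prop}

\subsection{The inductive statement}

We separate the coordinates into $d+1$ moving coordinates $(u,y)\in\R\times\R^d$ and a passive vector $W$, which ranges over the $2$-cone
\begin{align*}
\Sigma_k:=\{W=(v,\beta,w)\in\R\times\R\times\R^k: v\ge0\,,\ |w|\le\beta\}\,.
\end{align*}
Write $s:=v+\beta$, and write $o:=(1,1,0)\in\interior\Sigma_k$ for every $k$.
Given $L>0$, we call $(u,W,y)$ \emph{$L$-central} if
\begin{align*}
s\le3v\qquad\text{and}\qquad Lv\le u\le2e^Lv\,.
\end{align*}

\begin{prop}\label{prop:induction}
Let $d,k\ge0$ be integers with $d$ even, let $\delta\in(0,1)$, and let $\eps\in(0,1/2)$.
There is $A\ge1$ such that for all sufficiently large $L$, there is a proper cone $\Gamma\subseteq\R_+\times\Sigma_k\times\R^d$ with the following properties.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item\label{P1} $\Gamma$ contains all points with $W\in\Sigma_k$ and $A\,(s+|y|)\le u$. Also, $|y|\le5u$ on $\Gamma$.
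\item\label{P2} At each interior point, $\Gamma$ $\eps$-imitates a $14$-cone. At each interior point which is not $L$-central, it $\eps$-imitates a $7$-cone.
\item\label{P3} $\Gamma$ contains a chain from $(L,o,0)$ to $(e^L,o,0)$ with at most $A$ steps, with $\gain\ge(d+1-\delta)\,L$ and $\cost\le\delta L$. All points of the chain are $L$-central and have $W=o$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:cone}]
Write $n=d+k+3$ with $d$ even and $k\in\{0,1\}$.
Apply Proposition~\ref{prop:induction} with $\delta/2$ in place of $\delta$, and let $\Lambda:=L-\ln L$.
Since $k\le1$, the cone $\Sigma_k$ is an orthant of dimension $k+2$ in suitable coordinates.
We extend the chain by multiplying these coordinates by $e^\Lambda$ one at a time, keeping $u=e^L$ and $y=0$.
It now ends at $e^\Lambda\,(L,o,0)$.

If $L>4A$, then~\ref{P1} shows that the new points are interior, and that $2X_{j+1}-X_j\in\Gamma$ for each new step.
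Each new step therefore costs at most $\ln2$, and it gains at least $\Lambda$.
The total gain is at least $(n-\delta/2)\,\Lambda$, and $\cost+J\le\delta L/2+O(1)\le\delta\Lambda$ for large $L$.
\end{proof}

We prove Proposition~\ref{prop:induction} by induction on $d$.
If $d=0$, we take $A=1$, the $3$-cone $\Gamma=\R_+\times\Sigma_k$, and the chain with a single step.

The idea of the inductive step is as follows.
We split $u$ into three non-negative coordinates $a,b,c$.
Raising $a$ and raising $b$ gain about $L$ each, and the remaining $(d-1)\,L$ is gained inside copies of a previously constructed cone, while $c$ grows.
Two devices keep the constraints of different levels from being seen together.
When $b$ is small, the point is near the tip of a round cone which hides the old constraints on $W$.
When $b$ is not small, the copies are hidden behind round constraints.
Making $b$ small has a cost, and the required depth is proportional to the range of $\ln c$ covered by one copy.
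This is why we use many short copies instead of a single long one.

\subsection{Definition of the cone}

Let $d\ge2$, and let $A'$ be the constant which the inductive hypothesis provides for the data $(d-2,k+2,\delta/2,\eps/4)$.
Set
\begin{align*}
N:=\lceil5/\delta\rceil\,,\qquad T:=\max\{4,N,2A'/\eps\}\,,\qquad S:=L/N\,,\qquad L':=S-\sqrt S\,.
\end{align*}
The numbers $A'$, $N$, and $T$ do not depend on $L$, and from now on $L$ is large in terms of them and of $d,k,\delta,\eps$.
Let $\Gamma'$ be the cone given by the inductive hypothesis for the length $L'$.

Write $y=(y_1,y_2,y')$ with $y'\in\R^{d-2}$, and put
\begin{align*}
a:=u+y_1\,,\qquad b:=u+y_2\,,\qquad c:=u-y_1-y_2\,,
\end{align*}
so that $a+b+c=3u$.
The new passive vector is
\begin{align*}
W'=(v',\beta',w'):=\bigl(e^{-L}a,\ e^{2S}b,\ e^{2S}\,(W-e^{-L}a\,o)\bigr)\,,\qquad s':=v'+\beta'\,.
\end{align*}
Note that $(c,W',y')$ is a system of linear coordinates, and that $W'\in\Sigma_{k+2}$ means $a\ge0$ and $|W-v'o|\le b$.
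For $-1\le j\le N$ and $0\le i<N$, define
\begin{align*}
r_j&:=T^{-4j}\,(c+e^{jS}v')\,, & r&:=\min_jr_j\,,\\
z_i&:=T^{-7}e^{-iS}c+Ts'\,, & \kappa_i&:=T^{5-4i}e^{iS}\,,\\
\lambda_i&:=\kappa_iz_i=T^{-4i-2}\,(c+T^8e^{iS}s')\,, & \Pi_i&:=(z_i,\,W',\,y'/\kappa_i)\,.
\end{align*}
Each $\Pi_i$ is a linear isomorphism.
We call $\Gamma_i:=\Pi_i^{-1}\Gamma'$ the $i$-th \emph{copy}.
The cone $\Gamma$ consists of the points $X$ such that
\begin{align}
&W\in\Sigma_k\,,\qquad W'\in\Sigma_{k+2}\,,\qquad c\ge0\,,\label{eq:G1}\\
&|y'|\le r_j\qquad\text{for}~-1\le j\le N\,,\label{eq:G2}\\
&X\in\Gamma_i\qquad\text{for}~0\le i<N\,.\label{eq:G3}
\end{align}
Condition~\eqref{eq:G1} consists of five second-order cone constraints.

Since $T\ge2A'/\eps$, property~\ref{P1} of $\Gamma'$ gives the following criterion:
\begin{align}\label{eq:criterion}
\text{if $X$ satisfies~\eqref{eq:G1} and }\eps T\,|y'|\le\lambda_i\,,\text{ then }X\in\Gamma_i\,.
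\end{align}
Indeed, both $s'$ and $|y'|/\kappa_i$ are then at most $z_i/(2A')$.

\begin{proof}[Proof of~\ref{P1}]
On $\Gamma$ we have $a,b,c\ge0$.
Hence $|y_1|,|y_2|\le2u$ and $|y'|\le r_0\le c+a\le3u$, so $|y|\le5u$.
Conversely, take $A:=10\,T^{4N}$, and suppose that $W\in\Sigma_k$ and $A\,(s+|y|)\le u$.
Then $a,b,c\in[u/2,2u]$ and $|W-v'o|\le2s+3e^{-L}u\le b$, which gives~\eqref{eq:G1}.
Moreover $r\ge T^{-4N}c\ge|y'|$ and $\lambda_i\ge T^{2-4N}c\ge T\,|y'|$.
These give~\eqref{eq:G2} and, by~\eqref{eq:criterion}, also~\eqref{eq:G3}.
In particular, the closed convex cone $\Gamma$ is proper.
\end{proof}

\subsection{Proof of the local bound}

Consider a point with $c\ge0$, $W'\in\Sigma_{k+2}$, and $v'>0$.
We say that the $i$-th copy is \emph{active} at this point if $\lambda_i\le Tr$.

\begin{lem}\label{lem:active}
If the $i$-th copy is active at a point, then $e^{iS}v'<c\le e^{(i+1)S}v'$.
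In particular, no other copy is active there.
Moreover, $W\in\Sigma_k$ and the point is $L$-central.
\end{lem}

\begin{proof}
The inequalities $\lambda_i\le Tr_{i+1}$ and $\lambda_i\le Tr_{i-1}$ imply, respectively,
\begin{align*}
(T-1)\,c+T^9e^{iS}s'\le e^{(i+1)S}v'\,,\qquad Te^{iS}s'\le c+e^{(i-1)S}v'\,.
\end{align*}
Since $s'\ge v'$, the bounds on $c$ follow.
We also get $s'\le e^Sv'$, and hence
\begin{align*}
|W-v'o|\le b\le e^{-2S}s'\le e^{-S}v'\,.
\end{align*}
Thus $W/v'$ tends to $o$ as $L\to\infty$, uniformly over the points under consideration.
Finally, $a=e^Lv'$ and $0\le b,c\le e^Lv'$, so $e^Lv'/3\le u\le e^Lv'$.
This proves the last assertion for large $L$.
\end{proof}

The next lemma is the reason that the number of visible constraints does not grow with $d$.
From a central point of a copy, nothing but that copy can be seen.

\begin{lem}\label{lem:core}
If $\Pi_iX$ is an $L'$-central point of $\interior\Gamma'$, then $\Gamma$ $\frac\eps4$-imitates $\Gamma_i$ at $X$, and the $i$-th copy is active at $X$.
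\end{lem}

\begin{proof}
Let $Y\in[\eps X/4,X]_{\Gamma_i}$.
Then $Y\in\Gamma_i$, so $W'(Y)\in\Sigma_{k+2}$.
The forms $z_i$, $v'$, $s'$ are non-negative on $\Gamma_i$, so their values at $Y$ lie between $\eps/4$ and $1$ times their values at $X$.
Thus, at $Y$,
\begin{align*}
v'>0\,,\qquad s'\le\frac{12}\eps\,v'\,,\qquad\frac{\eps L'}4\,v'\le z_i\le\frac8\eps\,e^{L'}v'\,.
\end{align*}
Recall that $c=T^7e^{iS}\,(z_i-Ts')$.
Since both $L'$ and $S-L'$ tend to infinity with $L$, we obtain
\begin{align*}
\tfrac12\,T^7e^{iS}z_i\le c\le T^{-4}e^{(i+1)S}v'\,.
\end{align*}
The left inequality gives $c>0$ and $\lambda_i\le2T^{-4i-2}c$.
The right one gives, for $j>i$,
\begin{align*}
r_j\ge T^{-4j}e^{jS}v'\ge T^{-4(i+1)}e^{(i+1)S}v'\ge T^{-4i}c\,.
\end{align*}
The bound $r_j\ge T^{-4i}c$ is clear for $j\le i$.
Hence $\lambda_i\le2r/T^2$, and the $i$-th copy is active at $Y$; this applies in particular to $Y=X$.

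By Lemma~\ref{lem:active}, $Y$ satisfies~\eqref{eq:G1}.
By~\ref{P1} for $\Gamma'$, we have $|y'|\le5\lambda_i\le r$ at $Y$, which is~\eqref{eq:G2}.
For $l\ne i$, the $l$-th copy is not active at $Y$, so $\lambda_l>Tr\ge T\,|y'|$, and $Y\in\Gamma_l$ by~\eqref{eq:criterion}.
Therefore $Y\in\Gamma$.
\end{proof}

\begin{proof}[Proof of~\ref{P2}]
Let $X\in\interior\Gamma$.
Choose $j\in\{-1,\dotsc,N-1\}$ so that $e^{jS}v'\le c\le e^{(j+1)S}v'$ at $X$, where the first inequality is waived if $j=-1$ and the second is waived if $j=N-1$.
Let $Q_0\supseteq\Gamma$ be the $7$-cone defined by~\eqref{eq:G1}, $|y'|\le r_j$, and $|y'|\le r_{j+1}$.

Let $Y\in[\eps X,X]_{Q_0}$.
Then $Y\in Q_0$, and the values of $c$, $v'$, $s'$ at $Y$ lie between $\eps$ and $1$ times their values at $X$.
Consequently, at $Y$,
\begin{align*}
r_l&\ge T^{4-4j}c\ge(1+\eps^{-1})\,T^{-4j}c\ge r_j&&\text{for}~l<j\,,\\
r_l&\ge T^{-4l}e^{lS}v'\ge(1+\eps^{-1})\,T^{-4(j+1)}e^{(j+1)S}v'\ge r_{j+1}&&\text{for}~l>j+1\,.
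\end{align*}
So $Y$ satisfies all of~\eqref{eq:G2}.
If the $i$-th copy is not active at $X$, then
\begin{align*}
\lambda_i(Y)\ge\eps\lambda_i(X)>\eps T\,r(X)\ge\eps T\,r(Y)\ge\eps T\,|y'(Y)|\,,
\end{align*}
and $Y\in\Gamma_i$ by~\eqref{eq:criterion}.
There are now three cases.
\begin{enumerate}
\item No copy is active at $X$. Then $\Gamma$ $\eps$-imitates $Q_0$ at $X$. By Lemma~\ref{lem:active}, this case covers all interior points which are not $L$-central.
\item The $i$-th copy is active and $\Pi_iX$ is not $L'$-central. By induction, $\Gamma_i$ $\eps$-imitates a $7$-cone $Q_1$ at $X$. As no other copy is active, $\Gamma$ $\eps$-imitates the $14$-cone $Q_0\cap Q_1$ at $X$.
\item The $i$-th copy is active and $\Pi_iX$ is $L'$-central. By induction, $\Gamma_i$ $\frac\eps4$-imitates a $14$-cone at $X$. By Lemmas~\ref{lem:core} and~\ref{lem:calculus}, $\Gamma$ $\eps$-imitates the same $14$-cone.\qedhere
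\end{enumerate}
\end{proof}

\subsection{Proof of the global bound}

\begin{proof}[Proof of~\ref{P3}]
All points below have $W=o$, and we describe them by $(a,b,c,y')$.
By~\eqref{eq:criterion}, a vector with $y'=0$ belongs to $\Gamma$ as soon as it satisfies~\eqref{eq:G1}, and it is interior if the inequalities there are strict.
We begin with
\begin{align*}
Z_0:=(L,L,L,0)\,,\qquad Z_1:=(e^L,L,L,0)\,,\qquad Z_2:=(e^L,e^{-2S},L,0)\,.
\end{align*}
The vectors $2Z_1-Z_0$ and $Le^{2S}Z_2-Z_1$ satisfy~\eqref{eq:G1}.
Indeed, the first has $|W-v'o|\le\sqrt2\le b$, and the second has $W=v'o$ and $b=0$.
So these two steps cost at most $2S+\ln(2L)$ in total.
The form $a$ shows that the first step gains at least $L-\ln L$.

Next, for $i=0,\dotsc,N-1$ in turn, we append the preimage under $\Pi_i$ of the chain of $\Gamma'$.
Its points have $W'=o$, that is, $a=e^L$, $b=e^{-2S}$, and $W=o$.
By Lemmas~\ref{lem:core} and~\ref{lem:calculus}, each of these $N$ pieces is a chain in $\Gamma$, with gain at least $(d-1-\delta/2)\,L'$ and cost at most $\delta L'/2+A'\ln2$.
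We finish at $Z_3:=(e^L,e^L,e^L,0)$.

The endpoints of each piece have $y'=0$.
By Lemma~\ref{lem:active}, $e^{iS}<c\le e^{(i+1)S}$ throughout the $i$-th piece.
Also, the first piece starts at $c=T^7\,(L'-2T)\ge L$.
Hence the steps from $Z_2$ to the first piece, between consecutive pieces, and from the last piece to $Z_3$ do nothing but increase $c$ and, in the last step, $b$.
Their increments satisfy~\eqref{eq:G1}, so they cost nothing.
The form $b$ shows that the last step gains at least $L$.
Every step has non-negative gain, because $v=1$ along the whole chain.

Since $NL'=L-o(L)$ and $2/N\le2\delta/5$, for large $L$ we have
\begin{align*}
\gain&\ge2L-\ln L+(d-1-\delta/2)\,NL'\ge(d+1-\delta)\,L\,,\\
\cost&\le2L/N+\ln(2L)+\delta L/2+NA'\ln2\le\delta L\,.
\end{align*}
There are at most $N\,(A'+1)+3\le A$ steps.
Finally, $u=(a+b+c)/3\in[L,e^L]$ along the chain, so all of its points are $L$-central.
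\end{proof}

This completes the proof of Proposition~\ref{prop:induction}.

\section{A gluing trick}\label{scn:gluing}

To reach the parameter $n$ exactly, we place infinitely many cones as small dents on the Lorentz cone
\begin{align*}
\LL:=\{(h,z)\in\R\times\R^{n-1}:|z|\le h\}\,.
\end{align*}
The use of projective rescaling to move between a convex set and its boundary pieces goes back to J.-P.\ Benz\'ecri~\cite{Ben60}.
Throughout this section, $\eps:=e^{-R}/300$.

Since $n\ge3$, we can choose unit vectors $\omega_k\in\R^{n-1}$ and numbers $\theta_k\in(0,1)$ tending to zero, for $k\ge1$, such that the \emph{caps}
\begin{align*}
U_k:=\{X\in\LL:t_k<\sigma_k\}\,,\qquad t_k:=h-\langle\omega_k,z\rangle\,,\quad\sigma_k:=\theta_k\,(h+\langle\omega_k,z\rangle)\,,
\end{align*}
are pairwise disjoint.
A compact subset of $\interior\LL$ meets only finitely many caps, and the point $(1,0)$ lies in none of them.
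Let $V_k:=\{X\in\LL\setminus\{0\}:t_k\ge\eps\sigma_k\}$.

\begin{lem}\label{lem:plant}
Let $D\subseteq\R^n$ be a proper cone, let $P\subseteq\interior D$ be compact and non-empty, and let $k\ge1$.
There is an invertible linear map $g$ such that
\begin{align*}
gP\subseteq U_k\cap\interior\LL\qquad\text{and}\qquad V_k\subseteq\interior gD\,.
\end{align*}
Given a continuous $\nu$-homogeneous function $F$ on $\interior D$, we can also arrange that $F\circ g^{-1}+\nu\ln t_k$ varies by at most $1$ on $V_k$.
\end{lem}

\begin{proof}
In a compact base of $D$, take a Euclidean ball, centered at an interior point, which contains the radial projection of $P$ in its interior but does not contain the whole base.
Its boundary meets the interior of the base.
After a linear change of variables, we may therefore assume that $P\subseteq\interior\LL$ and $\xi:=(1,-\omega_k)\in\interior D$.

Let $g$ be the automorphism of $\LL$ which divides $t_k$ by $\mu$, multiplies $\sigma_k$ by $\mu$, and fixes the component of $z$ orthogonal to $\omega_k$.
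For large $\mu$ we have $gP\subseteq U_k$.
As $\mu\to\infty$, the set $g^{-1}V_k=\{X\in\LL\setminus\{0\}:t_k\ge\eps\mu^2\sigma_k\}$ shrinks to the ray through $\xi$.
This gives the second inclusion.
It also gives the last assertion, because $F+\nu\ln t_k$ is constant on rays and continuous at $\xi$.
\end{proof}

We say that $D_k:=gD$ is obtained by \emph{planting} $(D,P)$ in $U_k$.
Once a cone has been planted in each cap, define $C_I:=\LL\cap\bigcap_{k\in I}D_k$ for any set $I$ of indices.
If $X\in\interior\LL\setminus U_l$ and $Y\in[\eps X,X]_\LL$, then
\begin{align*}
t_l(Y)\ge\eps t_l(X)\ge\eps\sigma_l(X)\ge\eps\sigma_l(Y)\,,
\end{align*}
so $Y\in V_l\subseteq D_l$.
Hence $C_I$ is a proper cone, and it has the following properties.
\begin{enumerate}[label=(G\arabic*)]
\item\label{Ga} $C_I$ $\eps$-imitates $\LL$ at every point of $\interior\LL\setminus\bigcup_{k\in I}U_k$.
\item\label{Gb} For $k\in I$, $C_I$ $\eps$-imitates $\LL\cap D_k$ at every point of $U_k\cap\interior(\LL\cap D_k)$.
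\item\label{Gc} If $(D,P)$ is planted by $g$ in $U_k$, where $k\in I$, and $[\eps X,X]_D\subseteq P$ for some $X\in\interior D$, then $C_I$ $\eps$-imitates $D_k$ at $gX$.
\end{enumerate}

For odd $k$, we plant the cone $D$ of Proposition~\ref{prop:cone} with $\delta=1/(k+1)$, taking for $P$ the union of the intervals $[\eps X_j,X_j]_D$ over the points of its chain.

The even caps receive the local models of the odd ones.
For each odd $k$, choose a countable dense subset of $\interior(\LL\cap D_k)$.
At each point $Z$ of this subset, $\LL\cap D_k$ $\eps$-imitates some $15$-cone $Q_{k,Z}$.
Enumerate all the pairs $(k,Z)$ by the even integers $l$, and plant $(Q_{k,Z},[\eps Z,Z]_{Q_{k,Z}})$ in $U_l$ by a map $g_l$.
By the last part of Lemma~\ref{lem:plant}, we may assume that $D_l$ has a $\nu_l$-homogeneous self-concordant barrier $F_l$ with
\begin{align}\label{eq:flat}
\nu_l\le30\qquad\text{and}\qquad|F_l+\nu_l\ln t_l|\le1\quad\text{on}~V_l\,.
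\end{align}

Let $C$ be the cone $C_I$ for the set of all indices, and let $C'$ be the cone $C_I$ for the set of even indices.
Our two bodies are
\begin{align*}
K:=C\cap\{h\le1\}\,,\qquad K':=C'\cap\{h\le1\}\,.
\end{align*}
The map $(X,t)\mapsto(X,t-h(X))$ identifies $\widehat K$ with $C\times\R_+$ and $\widehat{K'}$ with $C'\times\R_+$.

\begin{lem}\label{lem:match}
For every $X\in\interior C$, there are an invertible linear map $g$ and a $16$-cone $Q$ such that both $C$ and $gC'$ $8\eps$-imitate $Q$ at $X$.
The same holds with $C$ and $C'$ exchanged.
\end{lem}

\begin{proof}
If $X$ lies in no cap or in an even cap, both assertions follow from~\ref{Ga} and~\ref{Gb}, with $g$ the identity.
So suppose that $X\in U_k$ with $k$ odd.

Let $X\in\interior C$.
Choose $Z$ in the dense subset so close to $3X/2$ that $X\in[Z/2,Z]_{\LL\cap D_k}$.
Put $Q:=Q_{k,Z}$, and let $l$ be the corresponding even index.
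Then $[2\eps X,X]_Q\subseteq[\eps Z,Z]_Q$.
Hence $\LL\cap D_k$ $2\eps$-imitates $Q$ at $X$, and so does $g_l^{-1}C'$ by~\ref{Gc}.
By~\ref{Gb} and Lemma~\ref{lem:calculus}, $C$ $8\eps$-imitates $Q$ at $X$.

Now let $X\in\interior C'$.
By~\ref{Ga}, $C'$ $\eps$-imitates $\LL$ at $X$, while $C$ $\eps$-imitates $\LL$ at $(1,0)$.
We take for $g$ an automorphism of $\LL$ which sends $(1,0)$ to $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k$ be odd and $\delta=1/(k+1)$.
By~\ref{Gc} and Lemma~\ref{lem:calculus}, the chain of $D_k$ is a chain in $C$ with $\gain\ge(n-\delta)\,\Lambda$ and $\cost\le\delta\Lambda$.
Lemma~\ref{lem:chain} gives $\nu(K)\ge(n-\delta)/(1+\delta)$.
Letting $k\to\infty$ and using Theorem~\ref{thm:known}, we conclude that $\nu(K)=n$.

By Lemma~\ref{lem:match}, $\widehat K\cong C\times\R_+$ $8\eps$-imitates a $17$-cone at every interior point.
Since $8\eps\le e^{-R}/34$, Lemma~\ref{lem:inner} provides the bodies $K_x$.
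\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twin}]
Suppose that two cones $8\eps$-imitate the same cone $Q$ at $X$.
The interval $[e^{-R}X,X]$ of either one lies in $[8\eps X,X]_Q$, and hence in the other cone.
Applying this observation to the products with $\R_+$ of the cones in Lemma~\ref{lem:match} proves the second statement.

It remains to construct a barrier for $K'$.
Let $\Phi:=-\ln(h^2-|z|^2)$, and let $\|\cdot\|_X$ now denote its local norm.
Fix a smooth function $\chi$ which equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$.
For a constant $A_0$ to be chosen, define on $\interior C'$
\begin{align*}
F:=A_0\Phi+\sum_{l\text{ even}}\chi(t_l/\sigma_l)\,(F_l+\nu_l\ln t_l)\,.
\end{align*}
The sum is locally finite, and its terms have disjoint supports.
The function $F$ is $2A_0$-homogeneous.

By~\eqref{eq:standard}, each linear form $\ell\ge0$ on $\LL$ satisfies $|\ell(H)|\le\ell(X)\,\|H\|_X$.
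So the first three derivatives of $\ln t_l$, $\ln\sigma_l$, and $\chi(t_l/\sigma_l)$ are bounded by absolute constants with respect to $\|\cdot\|_X$.
Suppose that $t_l\ge\sigma_l/2$ at $X$, and that $\|H\|_X\le1/2$.
Then $t_l\ge\sigma_l/6$ at $X\pm H$, so $X\pm H\in V_l\subseteq D_l$.
By~\eqref{eq:conic}, the local norm of $H$ for $F_l$ is at most $30$.
Hence the first three derivatives of $F_l$ at such an $X$ are also bounded by absolute constants with respect to $\|\cdot\|_X$.

Together with~\eqref{eq:flat}, this shows that near any given $X\in\interior C'$ we can write $F=A_0\Phi+G+E$.
Here $G=F_l$ if $t_l<\sigma_l/2$ at $X$ for some even $l$, and $G=0$ otherwise, while
\begin{align*}
|\nabla^2E(X)[H,H]|\le c_0\,\|H\|_X^2\,,\qquad|\nabla^3E(X)[H,H,H]|\le c_0\,\|H\|_X^3
\end{align*}
for an absolute constant $c_0$.
Choose $A_0\ge c_0+1$ so that $2A_0+c_0\le2\,(A_0-c_0)^{3/2}$.
Then
\begin{align*}
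\nabla^2F(X)[H,H]&\ge(A_0-c_0)\,\|H\|_X^2+\nabla^2G(X)[H,H]\,,\\
|\nabla^3F(X)[H,H,H]|&\le2\,(A_0-c_0)^{3/2}\,\|H\|_X^3+2\,\bigl(\nabla^2G(X)[H,H]\bigr)^{3/2}\,,
\end{align*}
so $F$ is convex and self-concordant.

A boundary point $X+H$ of $C'$ lies either on $\partial\LL$, or in $\interior\LL\cap\partial D_l$ for some even $l$; in the latter case $G=F_l$ nearby.
In both cases, the Hessian bound and~\eqref{eq:standard} give $\frac{\mathrm d^2}{\mathrm dt^2}F(X+tH)\ge(1-t)^{-2}$ for $t<1$ close to $1$.
Thus $F$ tends to infinity along every segment from the interior to the boundary.
Since the lower semicontinuous extension of a convex function is given by such limits, $F$ tends to infinity at the boundary.
Therefore $F$ is a $2A_0$-self-concordant barrier for $C'$, and $F-\ln(1-h)$ shows that $\nu(K')\le\nu_0:=2A_0+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:corners}]
Take the body $K$ above, for any $R$.
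Let $x\in\interior K$, and let $Q$ be a $17$-cone which $\widehat K$ $8\eps$-imitates at $X=(x,1)$.
In this proof, $\ell_X$ and $\|\cdot\|_X$ refer to the barrier of $Q$, and $|\cdot|_x$ is the gauge of $K-x$.

Suppose that $v_0+\dotsb+v_p=0$.
The vectors $H_i:=|v_i|_x\,X+(v_i,0)$ lie in $\widehat K$, and $M_{\widehat K}(H_i/X)=|v_i|_x+|{-v_i}|_x$.
By Lemma~\ref{lem:calculus} and~\eqref{eq:conic},
\begin{align*}
\sum_i\bigl(|v_i|_x+|{-v_i}|_x\bigr)\le\frac1{1-8\eps}\sum_i\ell_X(H_i)\le\frac{34}{1-8\eps}\sum_i|v_i|_x\,.
\end{align*}
The inequality between the outer terms is affinely invariant, and it passes to limits.
Suppose that a limit has a corner of dimension $p$.
Choose coordinates in which it is described near the origin by the non-negativity of the first $p$ coordinates.
Take $x=\eta\,(e_1+\dotsb+e_p)$, $v_0=-x$, and $v_i=\eta e_i$ for $1\le i\le p$.
Then $|v_0|_x=|{-v_i}|_x=1$ and $|v_i|_x=O(\eta)$ for $i\ge1$.
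Letting $\eta\searrow0$ gives $p+1\le34/(1-8\eps)<35$, so $p\le33$.

For the second statement, let $E:=\{v:\|(v,0)\|_X\le0.9\}$.
If $v\in E$, then $X\pm(v,0)\in[0.1X,1.9X]_Q\subseteq\widehat K$.
Conversely, if $x\pm v\in K$, then $\|(v,0)\|_X\le34$ by~\eqref{eq:conic}, so $v\in40E$.
\end{proof}

\end{document}
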